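# The Exact Minimax Error of Tracking Periodic Strongly Convex Problems with One Gradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the solution of a time-varying problem can be tracked with one evaluation of the current operator per round. Our main result concerns unconstrained, smooth, strongly convex problems with condition number $\kappa$. The learner knows which rounds repeat the same function, and knows a quadratic constraint on the path of minimizers. For every such model and every horizon, we determine the minimax tracking error exactly, in the worst case over the dimension. The algorithm is deterministic and the lower bound covers randomized algorithms. If the functions have period $k$ and the minimizer has $r$ harmonics, the optimal linear rate is the root $\rho\in(0,1)$ of

$$\kappa\,(1-\rho^{r})(1-\rho^{2k})=1+\rho^{r}.$$

For $\kappa\ge2$, each constant-factor gain in accuracy therefore costs asymptotically $\Theta(\min\{\sqrt{\kappa kr},\kappa r\})$ rounds. For strongly monotone Lipschitz variational inequalities with $\kappa\ge18$, we show that this cost is $\Theta(\min\{\kappa\sqrt{kr},\kappa^2r\})$.

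## 1. Introduction and setting.

Hadiji, Sachs and Guzmán (2024) track periodic variational inequalities by keeping an independent iterate for each phase of the period. They also show that a single run of gradient descent is hard to tune on periodic problems, and can be chaotic at large step sizes, even when all the functions have the same minimizer. Their work leaves open how much an observation in one phase can reveal about the others, and which method uses that information best. We answer both questions exactly for optimization, and up to constants for variational inequalities.

**Formal Setting.** Norms are Euclidean for vectors and Frobenius for matrices, unless marked otherwise. Fix $0<\mu<L$ and let $\kappa=L/\mu$. Each operator $F_t$ is $\mu$-strongly monotone and $L$-Lipschitz on a closed convex set $\mathcal Z\subseteq\mathbb R^d$. Its solution is the point $Z_t^\star\in\mathcal Z$ with $\langle F_t(Z_t^\star),Z-Z_t^\star\rangle\ge0$ for all $Z\in\mathcal Z$. We speak of a *gradient problem* when $\mathcal Z=\mathbb R^d$ and $F_t=\nabla f_t$.

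In round $t$ the learner outputs $Z_t$, chooses one point $X_t\in\mathcal Z$, and observes $F_t(X_t)$. In a gradient problem it also observes $f_t(X_t)$. The tracking error is $\tau_T=\sum_{t\le T}\|Z_t-Z_t^\star\|^2$. The learner knows $\mu$, $L$ and a model of the time variation.

**Definition 1.1 (Model).** A *model* is a sequence of labels $\sigma_t$ and nonzero vectors $\varphi_t\in\mathbb R^r$, where $\varphi_t$ depends only on $\sigma_t$. A sequence $(F_t)$ is an *instance* of the model if rounds with the same label have the same operator, and

$$Z_t^\star=W\varphi_t\quad\text{for some unknown }W\in\mathbb R^{d\times r}\text{ with }\|W\|\le1 .$$

For example, let all labels differ and let $\varphi_t=(D,\sqrt P,\dots,\sqrt P,0,\dots,0)\in\mathbb R^T$ have $t$ nonzero entries. The constraint then reads $\|Z_1^\star\|^2/D^2+P_T^\star/P\le1$, where $P_T^\star$ is the quadratic path length. Our main example is the following.

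**Definition 1.2 (Periodic model).** Let $\Omega$ be a set of $r\ge1$ complex $k$-th roots of unity, closed under conjugation. In the *$(k,r)$-periodic model*, $\sigma_t=t\bmod k$. The vector $\varphi_t$ has a coordinate $\omega^t$ for each real $\omega\in\Omega$, and coordinates $\sqrt2\operatorname{Re}\omega^t$ and $\sqrt2\operatorname{Im}\omega^t$ for each conjugate pair. We also allow $k=\infty$. Then all labels differ, $\Omega$ is any conjugation-closed set of $r$ points of the unit circle, and $\rho^{2k}$ is read as $0$.

Thus $r=k$ permits any periodic solution, while $\Omega=\{1\}$ means that the $k$ operators share their solution.

For weights $\lambda_1,\dots,\lambda_T\ge0$, the minimax value of a model is

$$\mathcal V(\lambda)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\lambda_t\|Z_t-Z_t^\star\|^2 .$$

Algorithms may be randomized, and instances are gradient problems fixed in advance. Unit weights give the tracking error. We write $\varepsilon_t^2$ for the value when round $t$ has weight $1$ and all others have weight $0$. If $\varepsilon_t$ decays like $\rho^t$, we call $1/\log(1/\rho)$ the *time constant*.

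**Summary of contributions.**

1. Section 2 computes $\mathcal V(\lambda)$ for every model and all weights. It is the point at which an explicit matrix recursion loses positive definiteness (Theorem 2.1).
2. Section 3.1 derives the exact optimal rate for periodic gradient problems (Theorem 3.1). The same asymptotic rate is attainable when only an upper bound on the period is known.
3. Section 3.2 determines the time constant of periodic strongly monotone problems up to absolute constants, for $\kappa\ge18$ (Theorem 3.2).

| Method | Gradient problems | Strongly monotone problems |
|---|---|---|
| One forward iterate per phase | $k\kappa$ | $k\kappa^2$ |
| One optimal static method per phase | $k\sqrt\kappa$ | $k\kappa$ |
| Best possible (Theorems 3.1 and 3.2) | $\min\{\sqrt{\kappa kr},\ \kappa r\}$ | $\min\{\kappa\sqrt{kr},\ \kappa^2r\}$ |

*Table 1. Order of the time constant in the $(k,r)$-periodic model, for $\kappa\ge18$ and unrestricted dimension.*

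### 1.1 Related work.

The closest results concern a single fixed function. Taylor and Drori (2023) gave the Information-Theoretic Exact Method, and Drori and Taylor (2022) proved the matching lower bound. The stationary limit of that method is the triple momentum method of Van Scoy, Freeman and Lynch (2018). Our algorithm reduces to theirs when $k=r=1$. Our potential and hard functions extend their constructions to many functions with coupled minimizers.

Bianchin and Van Scoy (2024) study the role of a model of the time variation in exact tracking. Van Scoy and Bianchin (2025) obtain the rate $((\kappa-1)/(\kappa+1))^{1/r}$ as a limit for linear methods of minimal order on quadratics. Van Scoy and Bianchin (2026) synthesize linear methods by convex programming. Our lower bounds do not restrict the form of the algorithm, and their rate is the case $k=\infty$ of our formula.

Madden, Becker and Dall'Anese (2020) show that the heavy-ball method can diverge on a 2-periodic problem with a fixed minimizer. They recover acceleration by evaluating outdated functions, which our protocol excludes. Feng et al. (2023) analyze particular methods on periodic bilinear games with a common equilibrium.

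Several of our tools come from elsewhere. Testing an error level with a Riccati recursion is standard in $H_\infty$ filtering (Hassibi, Sayed and Kailath, 1999). Coupling a shared iterate with one stored point per function appears in randomized finite-sum methods (Lan and Zhou, 2018; Zhou et al., 2019). For general finite sums, their $\sqrt{k\kappa}$ complexity requires randomization (Woodworth and Srebro, 2016). We obtain it in a fixed cyclic order when the functions share their minimizer. The random rotation in our lower bounds follows Woodworth and Srebro, and Algorithm 2 adapts the extragradient method of Alacaoglu and Malitsky (2022).

## 2. Exact tracking under a general model.

This section concerns gradient problems. We write $t^-$ for the last round before $t$ with the same label. For a symmetric matrix $B$, let $\|E\|_B^2=\operatorname{tr}(EBE^\top)$.

### 2.1 The algorithm and its guarantee.

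Given weights $\lambda$ and a level $\gamma>0$, start from $B_0=\gamma I$ and form

$$M_t=B_{t-1}-\lambda_t\varphi_t\varphi_t^\top .$$

We say that the recursion *fails* if $M_t$ is not positive definite. Otherwise, with $A_{t^-}=0$ at the first occurrence of a label, set

$$
\begin{aligned}
b_t&=\frac1{\varphi_t^\top M_t^{-1}\varphi_t}, &
s_t&=\frac{1+\sqrt{1+(\kappa-1)A_{t^-}/b_t}}{\kappa-1}, &
a_t&=b_ts_t(s_t+2),\\
A_t&=A_{t^-}+a_t, &
B_t&=M_t+a_t\varphi_t\varphi_t^\top, &
h_t&=b_tM_t^{-1}\varphi_t .
\end{aligned}\tag{1}
$$

The number $s_t$ is the unique positive value for which

$$A_t=\kappa b_ts_t^2,\qquad\text{equivalently}\qquad A_{t^-}=b_ts_t\big((\kappa-1)s_t-2\big).\tag{2}$$

Note also that $\langle h_t,\varphi_t\rangle=1$ and $a_t+b_t=b_t(1+s_t)^2$.

> **Algorithm 1.** Set $\widehat W_0=0$. In round $t$:
>
> 1. Output $Z_t=\widehat W_{t-1}\varphi_t$.
> 2. Evaluate $g_t=\nabla f_t(X_t)$ at $X_t=Z_t+\theta_t(Y_{t^-}-Z_t)$, where $\theta_t=\dfrac{\kappa A_{t^-}}{(\kappa-1)A_t}\in[0,1)$.
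> 3. Store $Y_t=X_t-g_t/L$.
> 4. Set $\zeta_t=\dfrac{s_t}{1+s_t}\big(X_t-g_t/\mu-Z_t\big)$ and $\widehat W_t=\widehat W_{t-1}+\zeta_th_t^\top$.

At a first occurrence $\theta_t=0$, so no stored point is needed.

**Theorem 2.1.** *Consider gradient problems under any model, with any weights $\lambda_1,\dots,\lambda_T\ge0$.*

1. *If the recursion does not fail by round $T$, then Algorithm 1 guarantees $\sum_{t\le T}\lambda_t\|Z_t-Z_t^\star\|^2\le\gamma\|W\|^2$ in every dimension.*
2. *If it fails by round $T$, then $\mathcal V(\lambda)\ge\gamma$.*

*Hence $\mathcal V(\lambda)$ is the infimum of the levels $\gamma$ at which the recursion does not fail.*

The first part rests on a one-step inequality.

**Lemma 2.1.** *There are numbers $H_t$, determined by $f_t$ and $X_t$, with $0\le H_t\le2(1+\kappa)\|X_t-Z_t^\star\|^2$ and*

$$\|W-\widehat W_t\|_{B_t}^2+A_tH_t\le\|W-\widehat W_{t-1}\|_{M_t}^2+A_{t^-}H_{t^-}.$$

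*Proof.* We drop the index $t$ and mark quantities of round $t^-$ with a minus sign. The function $\tilde f=f-f(Z^\star)-\frac\mu2\|\cdot-Z^\star\|^2$ is convex and $(L-\mu)$-smooth. By Nesterov (2004, Theorem 2.1.5),

$$\tilde f(x')\ge\tilde f(x)+\langle\nabla\tilde f(x),x'-x\rangle+\frac{\|\nabla\tilde f(x)-\nabla\tilde f(x')\|^2}{2(L-\mu)} .$$

Define $y(x)=x-\nabla f(x)/L$, $w(x)=x-\nabla f(x)/\mu$ and

$$H(x)=\frac{L-\mu}{\mu L}\Big(\tilde f(x)-\frac{\|\nabla\tilde f(x)\|^2}{2(L-\mu)}\Big).$$

We have $\nabla\tilde f(x)=\mu(Z^\star-w(x))$ and $(L-\mu)x-\nabla\tilde f(x)=Ly(x)-\mu Z^\star$. The inequality above therefore rearranges to

$$H(x)-H(x')\le\langle Z^\star-w(x),\,y(x)-y(x')\rangle.\tag{3}$$

Put $H_t=H(X_t)$. Since $H(Z^\star)=0$, taking $x=Z^\star$ or $x'=Z^\star$ in (3) gives the two bounds on $H_t$.

Let $e=Z^\star-Z$. By step 4, $Z^\star-w(X)=e-\frac{1+s}s\zeta$. By steps 2 and 3, together with (2),

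$$A(Y-Z)-A^-(Y^--Z)=\frac A\kappa\big(X-g/\mu-Z\big)=bs(1+s)\zeta .$$

Apply (3) at $x=X$ twice, with weight $A^-$ for $x'=X^-$ and weight $a$ for $x'=Z^\star$. This gives

$$AH(X)-A^-H(X^-)\le\Big\langle e-\tfrac{1+s}s\zeta,\ bs(1+s)\zeta-ae\Big\rangle=b\|e\|^2-(a+b)\|e-\zeta\|^2 .$$

Finally, $Bh=(a+b)\varphi$. So for $E=W-\widehat W_{t-1}$ and any vector $\zeta$,

$$\|E-\zeta h^\top\|_B^2-\|E\|_M^2=(a+b)\|e-\zeta\|^2-b\|e\|^2.\tag{4}$$

Adding the last two displays proves the claim. ∎

*Proof of Theorem 2.1, part 1.* Let $\Psi_t=\|W-\widehat W_t\|_{B_t}^2+\sum_iA_iH_i$, where $i$ ranges over the latest occurrence of each label seen by round $t$. Lemma 2.1 and the definition of $M_t$ give

$$\Psi_t+\lambda_t\|Z_t-Z_t^\star\|^2\le\Psi_{t-1}.$$

Sum over $t$, using $\Psi_0=\gamma\|W\|^2$ and $\Psi_T\ge0$. ∎

### 2.2 Tightness of analysis.

Our hard instances have $W=\sum_{i\le n}Q_i\xi_i^\top$, where $Q_1,\dots,Q_n$ are orthonormal and $Q_t$ stays hidden until the evaluation in round $t$. Given $\xi_1,\dots,\xi_n\in\mathbb R^r$, write

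$$x_t=\langle\xi_t,\varphi_t\rangle,\qquad R_t=\sum_{i>t}\langle\xi_i,\varphi_t\rangle^2,\qquad J_t=x_t^2+R_t .$$

Then $J_t$ is the squared norm of the part of $Z_t^\star$ that is hidden when $Z_t$ is chosen. For a fixed $N<\min\{n,T\}$, let $t^+$ be the next round in $[N]$ with the label of $t$.

**Proposition 2.1.** *Suppose that $x_t>0$ for $t\le N$. Suppose also that, for some $s_t>0$, the numbers $c_t=x_t^2/s_t-R_t$ satisfy*

$$c_t-c_{t^+}>\frac{(1+s_t)\,x_t^2}{\kappa s_t^2}\qquad(t\le N),\tag{5}$$

*where $c_{t^+}=0$ if $t^+$ does not exist. Then*

$$\mathcal V(\lambda)\ge\frac{\sum_{t\le N+1}\lambda_tJ_t}{\sum_{i\le n}\|\xi_i\|^2}.$$

The proof is in Appendix A. The coefficients of Algorithm 1 tell us how to satisfy (5).

*Proof of Theorem 2.1, part 2.* Let the recursion first fail in round $n=N+1$. Choose a unit vector $\xi_n$ with $\xi_n^\top M_n\xi_n\le0$, and fix $\delta>0$. For $t=N,\dots,1$, take $s_t$ from (1) and set $\xi_t=x_th_t$, where $x_t>0$ solves

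$$\frac{(\kappa-1)s_t-1}{\kappa s_t^2}\,x_t^2=R_t+c_{t^+}+\delta.\tag{6}$$

The coefficient on the left is positive because $(\kappa-1)s_t\ge2$. Equation (6) says that (5) holds with slack $\delta$. By backward induction every $c_t$ is positive, so (6) can always be solved.

From (2), (6) and the definition of $c_t$,

$$
\begin{aligned}
A_tc_{t^+}&=b_tx_t^2\big((\kappa-1)s_t-1\big)-A_tR_t-A_t\delta,\\
A_{t^-}c_t&=b_tx_t^2\big((\kappa-1)s_t-2\big)-A_{t^-}R_t .
\end{aligned}
$$

The two left-hand sides have the same sum over $t\le N$, since both sums run over consecutive occurrences of a label. Therefore

$$\sum_{t\le N}(b_tx_t^2-a_tR_t)=\delta\sum_{t\le N}A_t.\tag{7}$$

Let $G_t=\sum_{i>t}\xi_i\xi_i^\top$. Since $\xi_t^\top M_t\xi_t=b_tx_t^2$, for $t\le N$ we have

$$\operatorname{tr}(B_{t-1}G_{t-1})=\lambda_tJ_t+b_tx_t^2-a_tR_t+\operatorname{tr}(B_tG_t).$$

The choice of $\xi_n$ gives $\operatorname{tr}(B_NG_N)\le\lambda_nJ_n$. Summing and using (7),

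$$\gamma\sum_{i\le n}\|\xi_i\|^2\le\sum_{t\le n}\lambda_tJ_t+\delta\sum_{t\le N}A_t .$$

As $\sum_i\|\xi_i\|^2\ge1$, Proposition 2.1 yields $\mathcal V(\lambda)\ge\gamma-\delta\sum_tA_t$. The numbers $A_t$ do not depend on $\delta$, so we may let $\delta\to0$. ∎

**Corollary 2.1 (Optimality in every round).** *Run (1) with $\gamma=1$ and zero weights. Then $\varepsilon_t^2=\varphi_t^\top B_{t-1}^{-1}\varphi_t$, and Algorithm 1 satisfies $\|Z_t-Z_t^\star\|\le\varepsilon_t$ for all $t$ simultaneously.*

*Proof.* Suppose that only round $t$ carries weight. The earlier matrices then scale linearly with $\gamma$, so the recursion fails exactly when $\gamma\le\varphi_t^\top B_{t-1}^{-1}\varphi_t$. The second claim follows from $\|W-\widehat W_{t-1}\|^2_{B_{t-1}}\le\Psi_0\le1$ and the Cauchy–Schwarz inequality. ∎

## 3. Periodic time-varying problems.

In a periodic model, $\varphi_t=S^t\varphi_0$ for an orthogonal matrix $S$ and all $t\in\mathbb Z$. Moreover $\|\varphi_t\|^2=r$, and any $r$ consecutive vectors $\varphi_t$ span $\mathbb R^r$. For finite $k$, the sum of $\varphi_t\varphi_t^\top$ over a period is $kI$.

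For $\rho\in(0,1)$, let $P=\sum_{j\ge0}\rho^{2j}\varphi_{-j}\varphi_{-j}^\top$, which is positive definite. Taking determinants in $P-\varphi_0\varphi_0^\top=\rho^2S^{-1}PS$ gives

$$\varphi_0^\top P^{-1}\varphi_0=1-\rho^{2r}.$$

Both lower bounds in this section use the vectors $\xi_i=\rho^iS^iP^{-1}\varphi_0$ for $i\ge1$. They satisfy $\langle\xi_i,\varphi_t\rangle=\rho^i\varphi_0^\top P^{-1}\varphi_{t-i}$, and hence

$$x_t=\rho^t(1-\rho^{2r}),\qquad J_t=\rho^{2t}(1-\rho^{2r}),\qquad\sum_i\|\xi_i\|^2=\frac{\rho^2\|P^{-1}\varphi_0\|^2}{1-\rho^2}.\tag{8}$$

For a given $N$, we replace the vectors $\xi_i$ with $i>N$ by $r$ vectors having the same sum $\sum\xi_i\xi_i^\top$. The family is then finite. The values $x_t$ for $t\le N$, the values $J_t$ for $t\le N+1$, and the last sum in (8) are unchanged.

### 3.1 The exact rate for gradient problems.

**Theorem 3.1.** *Consider gradient problems in a $(k,r)$-periodic model, with $k\le\infty$. Let $\rho$ be the unique root in $(0,1)$ of*

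$$\kappa(1-\rho^r)(1-\rho^{2k})=1+\rho^r.\tag{9}$$

*There are constants $c,C>0$, depending only on $\kappa$, $k$ and $\Omega$, such that*

$$c\rho^t\le\varepsilon_t\le C\rho^t\qquad\text{for all }t\ge1.$$

*The upper bound is also attained by a deterministic algorithm with $Z_t=X_t$. For $\kappa\ge2$, the time constant is within absolute constant factors of $\min\{\sqrt{\kappa kr},\kappa r\}$.*

*Proof.* The function $\rho\mapsto\kappa(1-\rho^r)(1-\rho^{2k})/(1+\rho^r)$ decreases strictly from $\kappa$ to $0$, so the root is unique. With $s=\rho^{-r}-1$, equation (9) reads

$$\kappa(1-\rho^{2k})\,\frac s{s+2}=1.\tag{10}$$

*Upper bound.* Take zero weights and

$$a_t=\rho^{-2t},\qquad A_t=\frac{\rho^{-2t}}{1-\rho^{2k}},\qquad B_t=\rho^{-2t}S^tPS^{-t}.$$

Then $A_t=A_{t-k}+a_t$ and $B_t=B_{t-1}+a_t\varphi_t\varphi_t^\top$. Also

$$1+a_t/b_t=\det B_t/\det B_{t-1}=\rho^{-2r},$$

so $a_t=b_ts(s+2)$. By (10), $A_t=\kappa b_ts^2$. These coefficients therefore satisfy (1) and (2) with $s_t=s$.

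For finite $k$, spend the first $k$ rounds evaluating at $X_t=0$ and storing $Y_t$. Then run Algorithm 1 from $\widehat W_k=0$ with these coefficients. For $k=\infty$, start immediately, with $A_{t^-}=0$. By Lemma 2.1, the potential $\Psi_t$ starts below a constant and never increases. Hence $\|W-\widehat W_t\|=O(\rho^t)$, and $\|Z_t-Z_t^\star\|=O(\rho^t)$.

A gradient step of length $1/L$ contracts by $1-1/\kappa$, and $\theta_t(1-1/\kappa)=\rho^{2k}$. For finite $k$ it follows that

$$\|X_t-Z_t^\star\|\le\|Z_t-Z_t^\star\|+\rho^{2k}\|X_{t-k}-Z_{t-k}^\star\| .$$

Since $\rho^{2k}<\rho^k$, we get $\|X_t-Z_t^\star\|=O(\rho^t)$, so the learner may output $X_t$ instead. For $k=\infty$ we already have $X_t=Z_t$.

*Lower bound.* Use (8) with any $\rho$ strictly below the root, and let $s_t=s=\rho^{-r}-1$. Then

$$R_t=\frac{x_t^2}{s(s+2)},\qquad c_t=\frac{(1+s)\,x_t^2}{s(s+2)},\qquad c_{t^+}\le\rho^{2k}c_t .$$

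The left side of (10) now exceeds $1$, which gives (5). Proposition 2.1 with $N=t-1$ yields $\varepsilon_t^2\ge J_t/\sum_i\|\xi_i\|^2$. Let $\rho$ increase to the root and use (8).

*Time constant.* Let $\alpha=\log(1/\rho)$. Since $k\ge r$, equation (9) gives $\kappa(1-\rho^r)^2\le1$. For $\kappa\ge2$, the product $r\alpha$ is therefore bounded by an absolute constant. Equation (9) then implies $r\alpha\min\{1,k\alpha\}\asymp1/\kappa$, which is the claim. ∎

**Remark 3.1.** For $r=k$, equation (9) gives $\rho=(1-\kappa^{-1/2})^{1/k}$. Treating the phases separately, each with an optimal static method, then gives the best rate. For every $r<k$ it is strictly suboptimal. With a shared minimizer and $k\approx\sqrt\kappa$, both separate treatment and plain gradient descent have time constant of order $\kappa$, while the optimum has order $\kappa^{3/4}$.

A shared minimizer is the setting of Section 5 in Hadiji et al. (2024). There the constants are explicit.

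**Corollary 3.1 (Shared minimizer).** *Consider $k$-periodic gradient problems with a common minimizer $Z^\star$, where $\|Z^\star\|\le1$. Algorithm 1 with $\gamma=1$ and zero weights satisfies*

$$\|Z_{t+1}-Z^\star\|\le\frac1{\cosh(t/\sqrt{k\kappa})},\qquad\tau_T\le\min\Big\{1+\sqrt{k\kappa},\ \frac{(\kappa+1)^2}{4\kappa}\Big\}.$$

*The minimax tracking error is at least $(1-\rho^{2T})/(1-\rho^2)$, where $\rho$ solves (9) with $r=1$. For $\kappa\ge2$ and $T\to\infty$, it is therefore of order $\min\{\sqrt{k\kappa},\kappa\}$.*

*Proof.* Here $B_t$ is a scalar, $b_t=B_{t-1}$, and $\|Z_{t+1}-Z^\star\|^2\le1/B_t$. Put $A_i=0$ for $i\le0$. By (1) and (2),

$$\sqrt{B_t}-\sqrt{B_{t-1}}=\sqrt{A_t/\kappa}=\frac{\sqrt{B_{t-1}}+\sqrt{B_{t-1}+(\kappa-1)A_{t-k}}}{\kappa-1}.$$

By induction $A_t$ is nondecreasing, so $B_t-1=\sum_{i=t-k+1}^tA_i\le kA_t$. Write $\sqrt{B_t}=\cosh\vartheta_t$ with $\vartheta_t\ge0$. Convexity gives

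$$(\vartheta_t-\vartheta_{t-1})\sinh\vartheta_t\ge\cosh\vartheta_t-\cosh\vartheta_{t-1}\ge\frac{\sinh\vartheta_t}{\sqrt{k\kappa}} .$$

As $B_t>1$ for $t\ge1$, we obtain $\vartheta_t\ge t/\sqrt{k\kappa}$. Comparison with $\int_0^\infty\cosh^{-2}=1$ gives $\tau_T\le1+\sqrt{k\kappa}$. The other upper bound follows from $B_t/B_{t-1}=(1+s_t)^2\ge(\frac{\kappa+1}{\kappa-1})^2$.

For the lower bound, (8) gives $J_t/\sum_i\|\xi_i\|^2=\rho^{2(t-1)}$ when $r=1$. Apply Proposition 2.1 as in the previous proof, with unit weights and $N=T-1$. ∎

**Corollary 3.2 (Unknown period).** *For periodic gradient problems, suppose that $k$ and $\Omega$ are unknown but a finite bound $K\ge k$ is known. There is a deterministic algorithm with $Z_t=X_t$ that satisfies $\limsup_t\|Z_t-Z_t^\star\|^{1/t}\le\rho$ on every instance, where $\rho$ solves (9) for the true model.*

*Proof.* There are finitely many candidate models, and each is invariant under time shifts. Consider a candidate of rate $\rho'$, and start its algorithm from Theorem 3.1 at time $t_0$. If the candidate is correct, then $\|g_t\|\le C'\rho'^{\,t-t_0}$ for a known constant $C'$.

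Try the candidates in order of increasing $\rho'$, moving on whenever this bound is violated. The true model is never discarded. So some candidate with $\rho'\le\rho$ is kept forever, and $\|X_t-Z_t^\star\|\le\|g_t\|/\mu$ concludes. ∎

### 3.2 Strongly monotone variational inequalities.

Define $\varepsilon_t^{\rm VI}$ like $\varepsilon_t$, with instances ranging over all $\mu$-strongly monotone, $L$-Lipschitz operators on $\mathbb R^d$.

**Theorem 3.2.** *Consider a $(k,r)$-periodic model with $k\le\infty$ and $\kappa\ge18$. Let $\mathsf T=\min\{\kappa\sqrt{kr},\kappa^2r\}$. For an absolute constant $C$,*

$$e^{-C/\mathsf T}\le\liminf_t(\varepsilon_t^{\rm VI})^{1/t}\le\limsup_t(\varepsilon_t^{\rm VI})^{1/t}\le e^{-1/(48\mathsf T)} .$$

*The upper bound is attained by a deterministic algorithm and holds on every closed convex domain $\mathcal Z$.*

When $k\le\kappa^2r$, we use the following method. Here $\Pi$ is the projection onto $\mathcal Z$.

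> **Algorithm 2.** Let $p=r/(2k)$, $\eta=\sqrt{p/2}/L$ and $V=0$. Repeat the following epoch of $2k$ rounds, always outputting $Z_t=\Pi(V\varphi_t)$.
>
> 1. In the first $k$ rounds, evaluate and store $F_t(Z_t)$. Then set $U=V$.
> 2. In each of the next $k$ rounds, let $\bar g$ be the value stored $k$ rounds earlier. Set
> $$u_t=U\varphi_t,\qquad m=(1-p)u_t+pV\varphi_t,\qquad X_t=\Pi(m-\eta\bar g),$$
> $$u_t'=\Pi(m-\eta F_t(X_t)),\qquad U\leftarrow U+(u_t'-u_t)\varphi_t^\top/r .$$
> 3. Set $V\leftarrow\frac23U+\frac13\bar U$, where $\bar U=\frac1k\sum_tu_t\varphi_t^\top$.

Theorem 3.2 is proved in Appendix B.

## 4. Discussion, Limitations and Future Work

With $r$ harmonics and period $k$, periodicity slows an optimal static method by a factor of order $\sqrt{kr}$. This holds until the period is so long that repeated operators no longer improve the order of the rate. The transition occurs at $k\approx\kappa r$ for gradients and at $k\approx\kappa^2r$ for strongly monotone operators.

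The exact results are for unconstrained problems, and Theorem 3.2 is sharp only up to constants. The lower bounds need a dimension that grows with the horizon, so better rates may be possible in fixed dimension. Corollary 3.2 preserves the asymptotic rate but not the finite-time bound. We also assume noiseless evaluations and exact repetition of the operators. Extending the theory to operators that repeat only approximately would matter most for seasonal applications.

## Appendix A. Proofs for Section 2.

### A.1 Hiding the solution.

Fix $N<n$ and $\xi_1,\dots,\xi_n$. Suppose that for each $d$ and each orthonormal family $Q=(Q_1,\dots,Q_n)$ in $\mathbb R^d$ we have an instance with $W=\sum_iQ_i\xi_i^\top$.

**Lemma A.1.** *Suppose there are $\epsilon,\Lambda>0$, independent of $d$ and $Q$, with the following property. For each $t\le N$, the observation at $X$ in round $t$ equals a fixed function $O_t(X,Q_1,\dots,Q_t)$ whenever*

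$$\|X\|\ge\Lambda\qquad\text{or}\qquad\max_{i\ge t}|\langle X,Q_i\rangle|\le\epsilon.\tag{11}$$

*Then, for uniformly random $Q$, every algorithm satisfies $\mathbb E\|Z_t-Z_t^\star\|^2\ge J_t-o(1)$ for all $t\le N+1$. The term $o(1)$ tends to $0$ as $d\to\infty$, uniformly over algorithms.*

*Proof.* Run the algorithm on the answers $O_t$. Given its random seed and $Q_1,\dots,Q_{t-1}$, the points $X_t$ and $Z_t$ are fixed. Each $Q_i$ with $i\ge t$ is then uniform on the unit sphere of a subspace of dimension at least $d-n$. By Markov's inequality, with probability at least $1-2n^2\sqrt d/(d-n)$,

$$|\langle z,Q_i\rangle|\le d^{-1/4}\|z\|\qquad\text{for all }t\le N+1,\ z\in\{X_t,Z_t\},\ i\ge t .$$

For large $d$ this event implies (11) in every round $t\le N$. On it, the simulated and true runs therefore agree through the output $Z_{N+1}$.

Work on this event. If $\|Z_t\|>2\|Z_t^\star\|$, the squared error is at least $\|Z_t^\star\|^2\ge J_t$. Otherwise it is at least

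$$\sum_{i\ge t}\big(\langle\xi_i,\varphi_t\rangle-\langle Z_t,Q_i\rangle\big)^2\ge J_t-o(1).\qquad∎$$

### A.2 Proof of Proposition 2.1.

Condition (5) is homogeneous, so we may assume $\sum_i\|\xi_i\|^2=1$. Fix a label. Let $I\subseteq[N]$ be its set of rounds and $z^\star=W\varphi$ its intended minimizer. For $t\in I$, define

$$w_t=\sum_{i<t}\langle z^\star,Q_i\rangle Q_i+\Big(1+\frac1{s_t}\Big)x_tQ_t .$$

Set also $w_\infty=z^\star$ and $c_\infty=0$. Then $\langle w_t,z^\star\rangle=\|z^\star\|^2+c_t$ for all $t\in I\cup\{\infty\}$.

Let $D=\max_t\|w_t\|$, $q=1/\kappa$ and $\ell_t(y)=\langle w_t,z^\star-y\rangle$. Define

$$\Phi(y)=\max\Big\{2D\|y\|-3D^2,\ \max_{t\in I\cup\{\infty\}}\ell_t(y)\Big\},$$

$$f(X)=\frac\mu2\|X\|^2+\frac\mu{1-q}\min_y\Big\{\Phi(y)+\frac1{2q}\|y-(1-q)X\|^2\Big\}.\tag{12}$$

**The function is admissible.** The minimum in (12) is a Moreau envelope evaluated at $(1-q)X$. The second term is therefore convex and smooth with constant $\mu(1-q)/q=L-\mu$. So $f$ is $\mu$-strongly convex and $L$-smooth.

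The minimizing $y$ is characterized by $y\in(1-q)X-q\,\partial\Phi(y)$, and $\nabla f(X)=L(X-y)$. At $y=z^\star$ all the $\ell_t$ vanish and the radial term of $\Phi$ is negative. Hence $-z^\star\in\partial\Phi(z^\star)$. It follows that $y=z^\star$ when $X=z^\star$, so $z^\star$ minimizes $f$.

**Later directions stay hidden.** Fix $t\in I$. Let $\Phi_t$ be $\Phi$ without the pieces $\ell_j$ for $j>t$, including $\ell_\infty$. Let $O_t$ return the value and gradient of (12) with $\Phi_t$ in place of $\Phi$. This answer depends only on $X$ and $Q_1,\dots,Q_t$.

Let $y$ be the minimizer for $\Phi_t$. Since $\Phi\ge\Phi_t$, it suffices to show that $\Phi(y)=\Phi_t(y)$ under (11). The same $y$ is then optimal in (12), with the same value.

Suppose first that $\|X\|\ge6D/(1-q)$. As $\Phi_t$ is $2D$-Lipschitz, $\|y\|\ge4D$. Every affine piece is at most $D^2+D\|y\|\le2D\|y\|-3D^2$, so $\Phi(y)=\Phi_t(y)$.

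Suppose next that $|\langle X,Q_i\rangle|\le\epsilon$ for all $i\ge t$. The radial piece is inactive at $0$, and elsewhere its gradient is a positive multiple of $y$. The optimality condition thus has the form

$$(1+\nu)\,y=(1-q)X+q\sum_{i\in I,\ i\le t}\pi_iw_i,\qquad\nu\ge0,\quad\pi_i\in[0,1].$$

Consequently $\langle y,Q_t\rangle\le q(1+1/s_t)x_t+\epsilon$, and $|\langle y,Q_i\rangle|\le\epsilon$ for $i>t$.

Let $j>t$ belong to $I\cup\{\infty\}$. The vector $w_t-w_j$ is orthogonal to $Q_1,\dots,Q_{t-1}$ and has coordinate $x_t/s_t$ along $Q_t$. Condition (5) also gives $c_j\le c_{t^+}$. Therefore

$$\ell_t(y)-\ell_j(y)=c_t-c_j-\langle w_t-w_j,y\rangle\ge c_t-c_{t^+}-\frac{(1+s_t)x_t^2}{\kappa s_t^2}-2D\sqrt n\,\epsilon .$$

By (5), this is positive for a small $\epsilon$ independent of $d$ and $Q$. So again $\Phi(y)=\Phi_t(y)$.

Only finitely many labels occur in $[N]$, so one pair $\epsilon,\Lambda$ serves for all of them. Apply Lemma A.1, sum with the weights $\lambda_t$, and let $d\to\infty$. ∎

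## Appendix B. Proof of Theorem 3.2.

### B.1 Upper bound.

**Case $k>\kappa^2r$.** Let $\rho^{2r}=1-\kappa^{-2}$. Take $a_t=\rho^{-2t}$, $B_t=\rho^{-2t}S^tPS^{-t}$ and $M_t=B_{t-1}$, with $b_t$ and $h_t$ as in (1). As in the proof of Theorem 3.1, $b_t/(a_t+b_t)=\rho^{2r}$.

Start from $\widehat W_0=0$. In round $t$, output and evaluate at $X_t=\Pi(\widehat W_{t-1}\varphi_t)$. Then set

$$\zeta_t=\Pi\big(X_t-\mu L^{-2}F_t(X_t)\big)-\widehat W_{t-1}\varphi_t,\qquad\widehat W_t=\widehat W_{t-1}+\zeta_th_t^\top .$$

The projected forward step multiplies the squared distance to the solution by at most $1-\kappa^{-2}$ (Hadiji et al., 2024, Example 2.1). With $e=(W-\widehat W_{t-1})\varphi_t$, this gives $\|e-\zeta_t\|^2\le\rho^{2r}\|e\|^2$. By (4), $\|W-\widehat W_t\|^2_{B_t}$ is nonincreasing. The error is therefore $O(\rho^t)$, and $\rho\le e^{-1/(2\kappa^2r)}$.

**Case $k\le\kappa^2r$.** Consider a round in step 2 of Algorithm 2. Drop the index $t$, and write $v=V\varphi$ and $g=F(X)$. The optimality conditions of the two projections give

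$$\|u'-Z^\star\|^2\le\|m-Z^\star\|^2-\|u'-m\|^2-2\eta\langle g,u'-Z^\star\rangle,$$

$$-2\eta\langle\bar g,u'-X\rangle\le\|u'-m\|^2-\|X-m\|^2-\|u'-X\|^2 .$$

Combining them with Young's inequality,

$$\|u'-Z^\star\|^2\le\|m-Z^\star\|^2-\|m-X\|^2+\eta^2\|g-\bar g\|^2-2\eta\langle g,X-Z^\star\rangle .$$

By periodicity $\bar g=F(\Pi v)$, so $\eta^2\|g-\bar g\|^2\le\frac p2\|X-v\|^2$. Strong monotonicity gives $\langle g,X-Z^\star\rangle\ge\mu\|X-Z^\star\|^2$. The expression $\|m-Z^\star\|^2-\|m-X\|^2$ is affine in $m=(1-p)u+pv$. Hence

$$\|u'-Z^\star\|^2\le(1-p)\|u-Z^\star\|^2+p\|v-Z^\star\|^2-\tfrac p2\|X-v\|^2-2\eta\mu\|X-Z^\star\|^2 .$$

Since $k\le\kappa^2r$, we have $p\ge\eta\mu$. The last two terms therefore sum to at most $-\frac{\eta\mu}4\|v-Z^\star\|^2$.

We now sum over the $k$ rounds of step 2, using three facts:

- Each update changes $r\|U-W\|^2$ by $\|u'-Z^\star\|^2-\|u-Z^\star\|^2$, because $\|\varphi_t\|^2=r$.
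- We have $\sum_t\|V\varphi_t-Z_t^\star\|^2=k\|V-W\|^2$.
- Bessel's inequality gives $\sum_t\|u_t-Z_t^\star\|^2\ge k\|\bar U-W\|^2$.

As $pk=r/2$, at the end of step 2 we obtain

$$r\|U-W\|^2+\tfrac r2\|\bar U-W\|^2\le\Big(\frac{3r}2-\frac{\eta\mu k}4\Big)\|V-W\|^2 .$$

By convexity, step 3 multiplies $\|V-W\|^2$ by at most $1-\sqrt{k/r}/(12\kappa)$. An epoch lasts $2k$ rounds, so the error decays at rate at most $e^{-1/(48\kappa\sqrt{kr})}$. ∎

### B.2 Lower bound.

Let $\Theta=\kappa/9\ge2$, and define $\rho$ by

$$(1-\rho^{2r})(1-\rho^{2k})=\Theta^{-2}.\tag{13}$$

Fix $N$ and take the finite family $\xi_1,\dots,\xi_n$ from (8), rescaled so that $\|W\|=1$. For $t\le N$ we still have $x_t^2=(1-\rho^{2r})J_t$, and $J_t$ remains proportional to $\rho^{2t}$.

Fix a label with rounds $I\subseteq[N]$ and intended solution $z^\star$. If $I$ is empty, use $F(z)=\mu(z-z^\star)$. Otherwise let $j=\min I$.

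For $t\in I$, let $\Pi_t$ be the projection onto the span of $Q_t,\dots,Q_{t^+}$. Set

$$y_t=\Pi_tz^\star,\qquad v_t=\frac1{\|y_t\|^2}\Big(\frac{J_t}{x_t}Q_t-\frac{R_{t^+}}{x_{t^+}}Q_{t^+}\Big),\qquad\Gamma_t=v_ty_t^\top-y_tv_t^\top .$$

If $t^+$ does not exist, use the span of $Q_t,\dots,Q_n$ and omit every term indexed by $t^+$.

Since $\|y_t\|^2=J_t-R_{t^+}$, we have $\langle v_t,z^\star\rangle=1$. Thus $\Gamma_tz^\star=\|y_t\|^2v_t-y_t$. We claim that

$$z_0:=z^\star+\sum_{t\in I}\Gamma_tz^\star\ \in\ \operatorname{span}(Q_1,\dots,Q_j).$$

Indeed, along $Q_t$ for $t\in I\setminus\{j\}$, its coordinate is $x_t+(J_t-R_t)/x_t-2x_t=0$. Every other coordinate beyond $j$ is cancelled by exactly one $y_t$.

Next, $\|y_t\|^2\ge(1-\rho^{2k})J_t$ and $R_{t^+}/x_{t^+}\le J_t/x_t$. Hence

$$\|\Gamma_t\|_{\rm op}\le\|v_t\|\|y_t\|\le\frac{\sqrt2\,J_t}{x_t\|y_t\|}\le\sqrt2\,\Theta .$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For small $\delta>0$, put $\chi(u)=\psi(\delta\log u)$ and $\chi(0)=0$. Then $|u\chi'(u)|=O(\delta)$. Define

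$$F(z)=2\mu\Big(z-z_0+\sum_{t\in I}\chi(\|z\|)\,\chi(\|\Pi_tz\|)\,\Gamma_tz\Big).$$

For small $\delta$ all the cutoffs equal $1$ at $z^\star$, so $F(z^\star)=0$.

Because $\Gamma_tz=\Gamma_t\Pi_tz$, differentiating the cutoffs contributes $O(\delta)$ to the Jacobian, uniformly in $z$, $d$ and $Q$. For small $\delta$, the Jacobian is therefore $2\mu(\mathrm{Id}+\Gamma+E)$, where $\|E\|_{\rm op}\le\frac12$ and $\Gamma$ is a combination of the $\Gamma_t$ with coefficients in $[0,1]$.

The matrix $\Gamma$ is skew-symmetric. Terms for nonconsecutive rounds of $I$ act on orthogonal subspaces, so $\|\Gamma\|_{\rm op}\le2\sqrt2\,\Theta$. Thus $F$ is $\mu$-strongly monotone, with Lipschitz constant at most $2\mu(\frac32+2\sqrt2\,\Theta)\le9\mu\Theta=L$.

The function $\chi$ vanishes near $0$ and near infinity. So for suitable $\epsilon$ and $\Lambda$, condition (11) in a round $t\in I$ removes every term of index at least $t$. The remaining terms, and $z_0$, involve only $Q_1,\dots,Q_t$. Lemma A.1 and (8) then give $\varepsilon_{N+1}^{\rm VI}\ge c\rho^{N+1}$, with $c>0$ independent of $N$.

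Finally, (13) and $k\ge r$ give $1-\rho^{2r}\le\frac12$. With $\alpha=\log(1/\rho)$, equation (13) implies $r\alpha\min\{1,k\alpha\}\asymp\kappa^{-2}$. Hence $\alpha\le C/\mathsf T$. ∎
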